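# Robust tensor decomposition for the signal alone: Minimax rates and a computational gap for tube-wise outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for robust tensor decomposition usually add the error of the signal to that of the outliers, although often only the signal is wanted. This paper determines, up to absolute constants and for all parameter values, the minimax error of the signal alone. The signal is bounded and has low tubal rank, the noise is Gaussian, and the outliers are element-wise, tube-wise or slice-wise. The three types behave differently once the noise exceeds the signal amplitude. Convex programs attain the minimax rate for element-wise and slice-wise outliers. For tube-wise outliers, the interaction between outliers and noise decays like $d_3^{-1/2}$ in the tube length $d_3$, whereas a convex program achieves $d_3^{-1/4}$, up to logarithms. When the third mode is the longest, low-degree polynomials cannot improve the latter exponent.

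**Keywords:** Tensor recovery, Tensor SVD, Minimax rate, Mean-shift outliers, Low-degree polynomials

## 1. Introduction

In robust tensor decomposition (RTD), one observes

$$\mathcal Y=\mathcal L^*+\mathcal S^*+\mathcal E\in\mathbb R^{d_1\times d_2\times d_3},\tag{1}$$

where $\mathcal L^*$ has low rank, $\mathcal S^*$ is sparse, and $\mathcal E$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. Wang, Jin and Tang [1] take $\mathcal L^*$ to have tubal rank $r$ and entries bounded by $\alpha$. Their outliers occupy a fraction $\varrho_s$ of the elements, the tubes or the lateral slices. With $\varrho_r=r/\min\{d_1,d_2\}$, they bound the *sum* of the per-entry squared errors of $\hat{\mathcal L}$ and $\hat{\mathcal S}$ by a multiple of

$$\sigma^2\varrho_r+\max\{\sigma,\alpha\}^2\varrho_s,\tag{2}$$

with an extra logarithm for element-wise outliers. Similar outlier terms appear for matrices [2], for Tucker rank [3], and in robust completion and regression [4,5].

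The term $\sigma^2\varrho_s$ is unavoidable for this loss, since the outlier values are themselves observed in noise. However, the real-data experiments in [1] score only $\hat{\mathcal L}$. This suggests a question: *what do the outliers cost if only the signal is wanted, and does the answer depend on their type?*

Sharper guarantees for the signal are known under incoherence and further conditions [6,7], or for symmetrically distributed corruptions [8]. They do not cover the class of [1]. The closest work for arbitrary additive outliers concerns a single Gaussian mean. Kotekal and Gao [9] found the scalar minimax rate, and Diakonikolas et al. [10] gave an efficient multivariate estimator with nearly optimal sample size.

Let $g\in\{1,d_3,d_1d_3\}$ be the number of entries in an element, a tube or a lateral slice. The contributions are the following.

- **The minimax rate.** The minimax per-entry error of the signal has order $\min\{\alpha^2,\Phi\}$, where
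$$\Phi=\sigma^2\varrho_r+\alpha^2\varrho_s+\frac{\alpha\sigma\varrho_s}{\sqrt{g\ell}},\qquad \ell=\log\Big(e+\frac{\alpha\varrho_s}{\sigma\sqrt g\,\varrho_r}\Big)\tag{3}$$
(Theorems 1 and 2). To our knowledge, this is new even for matrices.
- **Efficient estimators.** Convex programs attain $\Phi$ for elements and slices. For tubes, a convex program attains (3) with $\alpha\sigma\varrho_sd_3^{-1/4}$ as its last term, up to a logarithm (Theorem 3).
- **A computational gap.** When $d_3\ge\max\{d_1,d_2\}$, polynomial estimators of low degree cannot improve the exponent $1/4$ (Theorem 4).

Sections 2 and 3 give the notation and the problem. Section 4 contains the statistical results and Section 5 the computational ones. Section 6 works out an example, and Section 7 concludes. All proofs are in the Appendix.

## 2. Notations and preliminaries

### 2.1. Notations

We write $\vee$ and $\wedge$ for maximum and minimum, and put

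$$N=d_1d_2d_3,\qquad d=d_1\vee d_2,\qquad p=rdd_3=N\varrho_r .$$

The letters $C,c$ denote positive absolute constants that may change between occurrences. The Frobenius norm is $\|\cdot\|_F$. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms.

A random tensor $\Xi$ is *$\varsigma$-sub-Gaussian* if $\mathbb E e^{\langle\Xi,\mathcal X\rangle}\le e^{\varsigma^2\|\mathcal X\|_F^2/2}$ for every $\mathcal X$. We use Gaussian concentration in the following form: a $\varsigma$-Lipschitz function of a standard Gaussian vector, minus its mean, is $\varsigma$-sub-Gaussian.

### 2.2. Tensor singular value decomposition

Let $\tilde A_k$ be the frontal slices of $\mathcal A$ after the unnormalized Fourier transform along mode 3. The t-product $*$ multiplies these slices one by one [1,11]. The tubal rank, tubal nuclear norm and spectral norm are

$$r_t(\mathcal A)=\max_k\operatorname{rank}\tilde A_k,\qquad \|\mathcal A\|_\star=\frac1{d_3}\sum_k\|\tilde A_k\|_*,\qquad\|\mathcal A\|_{\rm sp}=\max_k\|\tilde A_k\| .$$

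Parseval's identity reads $\langle\mathcal A,\mathcal B\rangle=d_3^{-1}\sum_k\operatorname{tr}(\tilde A_k^H\tilde B_k)$. In particular, $\|\mathcal A*\mathcal B\|_F\le\|\mathcal A\|_{\rm sp}\|\mathcal B\|_F$.

Put $b=\lfloor d_3/2\rfloor+1$. For $0\le k<b$, let $\mathbf c_k$ be the unit vector proportional to $(\cos(2\pi kt/d_3))_{t=0}^{d_3-1}$. These vectors are orthonormal, have disjoint Fourier supports, and have entries bounded by $\sqrt{2/d_3}$.

## 3. The problem formulation

### 3.1. The observation model

The entries are partitioned into *groups* $G$ of size $g$, following the three settings of [1]:

- Setting 1: single elements, so $g=1$.
- Setting 2: tubes, so $g=d_3$.
- Setting 3: lateral slices, so $g=d_1d_3$.

Write $\mathcal A_G$ for the restriction of $\mathcal A$ to $G$. Fix $\alpha,\sigma>0$ and integers $1\le r\le d_1\wedge d_2$ and $1\le s\le N/g$, all known. Put $\varrho_s=sg/N$.

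Let $\mathbb L=\{\mathcal L:r_t(\mathcal L)\le r,\ \|\mathcal L\|_{l_\infty}\le\alpha\}$. Let $\mathbb A$ consist of the pairs $(\mathcal L,\mathcal S)$ with $\mathcal L\in\mathbb L$ and $\mathcal S$ nonzero on at most $s$ groups. We call those groups *corrupted* and the others *clean*. The quantity of interest is

$$\mathsf M=\inf_{\hat{\mathcal L}}\sup_{(\mathcal L^*,\mathcal S^*)\in\mathbb A}\frac1N\,\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_F^2 .$$

As in the minimax problem of [1], the outliers may depend on the signal but not on the noise.

Theorems are stated for general $\sigma$. **Estimators, lemmas and proofs use the rescaling $\sigma=1$.** With $a=\alpha\sqrt g$ and $\eta=as/p$, we then have

$$\|\mathcal L^*_G\|_F\le a,\qquad \ell=\log(e+\eta),\qquad N\Phi=p+a^2s+as/\sqrt\ell .$$

### 3.2. The proposed estimator

The estimator is a tournament in the manner of Le Cam and Birgé [12]. Its tests use a Fourier score, an idea from null estimation [9,13]. Put

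$$\omega=a^{-1}\wedge\sqrt{\ell/2},\qquad\kappa=e^{\omega^2/2},\qquad\Psi(x)=\frac{\sin\omega x}{\omega},\qquad\gamma^2=256\kappa^2p+\frac{as}\omega .$$

Let $\mathbb K$ be a maximal subset of $\mathbb L$ whose pairwise Frobenius distances exceed $\gamma$. For $\mathcal A,\mathcal B\in\mathbb K$ and $\mathcal D=\mathcal A-\mathcal B$, define

$$T(\mathcal A,\mathcal B)=\kappa\sum_{G:\,\mathcal D_G\ne0}\|\mathcal D_G\|_F\;\Psi\Big(\Big\langle\mathcal Y_G-\frac{\mathcal A_G+\mathcal B_G}2,\frac{\mathcal D_G}{\|\mathcal D_G\|_F}\Big\rangle\Big).$$

The estimator is

$$\hat{\mathcal L}\in\operatorname*{argmin}_{\mathcal A\in\mathbb K}\operatorname{rad}(\mathcal A),\qquad\operatorname{rad}(\mathcal A)=\max\{\|\mathcal A-\mathcal B\|_F:\mathcal B\in\mathbb K,\ T(\mathcal A,\mathcal B)\le0\}.\tag{4}$$

Each test looks at a group in only one direction. This produces the factor $g^{-1/2}$ in (3).

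## 4. Statistical performance: The minimax rate

### 4.1. Upper bounds on the estimation error

Two lemmas control the score and the number of competitors.

**Lemma 1.** *For $Z\sim\mathcal N(0,1)$, we have $\kappa\,\mathbb E\Psi(x+Z)=\Psi(x)$. The function $\Psi$ is 1-Lipschitz, is bounded by $1/\omega$, and satisfies $\Psi'\ge1/2$ on $[-a,a]$. Moreover, $\gamma^2\le CN\Phi$.*

**Lemma 2.** *For $\mathcal A\in\mathbb K$ and $j\ge1$, at most $(9j)^{4p}$ points of $\mathbb K$ lie within distance $j\gamma$ of $\mathcal A$.*

**Theorem 1.** *In each setting, estimator (4) satisfies $N^{-1}\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_F^2\le C\Phi$ throughout $\mathbb A$. Consequently, $\mathsf M\le C(\alpha^2\wedge\Phi)$.*

**Remark 1** (Comparison with [1,2]). For $\alpha\ge\sigma$, the rate $\Phi$ has the order of (2). For $\alpha<\sigma$, the outlier term in (2) is reduced by a factor of order $\min\{\sigma^2/\alpha^2,\ \sigma\sqrt{g\ell}/\alpha\}$.

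### 4.2. Minimax lower bounds

The hard instances multiply a few groups of the signal by random numbers that hide its sign. These numbers come from the standard duality between moment matching and polynomial inequalities [14].

**Lemma 3.** *For every integer $m\ge1$ and $0<\epsilon\le1/2$, there is a random variable $\xi$ with the following properties.*

(I). *$\mathbb P(\xi=1)\ge1-\epsilon$, $|\xi|\le2m/\epsilon$, and $\mathbb E\xi^k=0$ for every odd $k\le m$.*

(II). *If $\epsilon=32\theta\sqrt m$ and $P_\pm$ is the law of $\pm\theta\xi+Z$, with $Z$ an independent standard Gaussian, then $\chi^2(P_-\|P_+)\le2\epsilon^2\,16^{-m}$.*

**Theorem 2.** *In each setting, $\mathsf M\ge c(\alpha^2\wedge\Phi)$.*

Thus the rate is determined with no logarithmic gap. Since the joint loss dominates ours, Theorem 2 also strengthens the lower bound $c(\sigma\wedge\alpha)^2(\varrho_r+\varrho_s)$ of [1].

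**Remark 2** (Relation to the location problem [9]). The factor $\ell^{-1/2}$ has the same origin as the logarithm in the scalar rate of [9]. The proof embeds of order $p$ scalar problems in one tensor. For tubes, this is done by giving different columns different frequencies.

## 5. Polynomial-time estimators

### 5.1. Convex estimators

Estimator (4) is an exhaustive search. In Settings 1 and 2, we instead transform $\mathcal Y$ into a tensor $\mathcal W$ and solve

$$\hat{\mathcal L}=\operatorname*{argmin}_{\|\mathcal L\|_{l_\infty}\le\alpha}\ \sum_{ijk}h(\mathcal L_{ijk})-\langle\mathcal W,\mathcal L\rangle+\lambda\|\mathcal L\|_\star .\tag{5}$$

**Lemma 4.** *Suppose $h''\ge1/2$ on $[-\alpha,\alpha]$ and $\mathcal W=h'(\mathcal L^*)+\Xi+\mathcal B$, where $\Xi$ is $\varsigma$-sub-Gaussian and $\mathcal B$ is any random tensor. There is an absolute constant $C_0$ such that $\lambda=C_0\varsigma\sqrt{dd_3}$ gives*

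$$\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_F^2\le C\varsigma^2p+8a\sum_G\mathbb E\|\mathcal B_G\|_F .$$

The three estimators are as follows.

(I). *Elements.* Solve (5) with $\mathcal W=\kappa\Psi(\mathcal Y)$ entrywise, $h(x)=-\omega^{-2}\cos\omega x$, and $\lambda=C_0\kappa\sqrt{dd_3}$.

(II). *Tubes.* Put $\tau=2a^2+11\sqrt{d_3}\log(eN)$. Obtain $\mathcal W$ from $\mathcal Y$ by zeroing every tube whose squared norm exceeds $d_3+\tau$. Solve (5) with $h(x)=x^2/2$ and $\lambda=C_1\sqrt{dd_3}$, where $C_1$ is a sufficiently large absolute constant. Weighting by the norm on this scale also appears in [10].

(III). *Slices.* Let $\mathbb F$ be the set of $\mathcal F\in\mathbb R^{d_1\times d_1\times d_3}$ whose Fourier slices are Hermitian and satisfy $0\preceq\tilde F_k\preceq I$ and $\operatorname{tr}\tilde F_k\le r$. This is a tubal version of the Fantope [15]. Solve the semidefinite program

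$$\hat{\mathcal F}\in\operatorname*{argmax}_{\mathcal F\in\mathbb F}\sum_G\big(\langle\mathcal Y_G,\mathcal F*\mathcal Y_G\rangle\wedge2a^2\big).\tag{6}$$

Obtain $\hat{\mathcal L}$ by clipping the entries of $\hat{\mathcal F}*\mathcal Y$ to $[-\alpha,\alpha]$.

**Theorem 3.** *Throughout $\mathbb A$, estimators (I) and (III) have per-entry risk at most $C\Phi$ in Settings 1 and 3, respectively. In Setting 2, estimator (II) has per-entry risk at most*

$$C\Big(\sigma^2\varrho_r+\alpha^2\varrho_s+\frac{\alpha\sigma\varrho_s\sqrt{\log(eN)}}{d_3^{1/4}}\Big).\tag{7}$$

### 5.2. A low-degree lower bound

We test the exponent in (7) against the polynomial model of Schramm and Wein [16].

**Theorem 4.** *Consider Setting 2, put $n=\max\{d_1,d_2,d_3\}$, and fix $0<\delta\le1$. Suppose that $n\ge n_0(\delta)$ and $\alpha\le\frac12\sigma n^{-1/4-\delta}$. Then there is a random pair $(\mathcal L^*,\mathcal S^*)$, independent of $\mathcal E$, such that:*

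(I). *$r_t(\mathcal L^*)=1$ and $\|\mathcal L^*\|_F^2\le\alpha^2N$ always, and the pair lies in $\mathbb A$ with probability at least $1-2n^{-3}-e^{-s/6}$.*

(II). *Every $\hat{\mathcal L}$ whose entries are polynomials in $\mathcal Y$ of degree at most $n^{\delta/7}$ satisfies*

$$\frac1N\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_F^2\ge\frac c{\log n}\Big(\alpha^2\wedge\frac{\alpha\sigma\varrho_s}{n^{1/4+\delta}}\Big).\tag{8}$$

For $n=d_3$, the second expression in (8) matches the last term of (7) up to $n^\delta$ and logarithms. If $\alpha$ violates the hypothesis, the right side of (8) is already $O(\alpha^2\varrho_s)$, a cost that Theorem 2 imposes on all estimators. On the same random instance, estimator (4) has per-entry risk at most $C\Phi+4\alpha^2(2n^{-3}+e^{-s/6})$.

**Remark 3** (Scope). Theorem 4 is unconditional for polynomial estimators. For general polynomial-time algorithms it is evidence of hardness, not a proof.

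## 6. An example

Let $d_1=d_2=d_3=n$ be a large sixth power, and take $r=\sigma=1$, $\alpha=n^{-5/12}$ and $\varrho_s=n^{-1/6}$. The three settings corrupt the same number of entries, and (2) has order $n^{-1/6}$ in each. The zero estimator has worst-case error $n^{-5/6}$. Theorems 1–4 give the following orders, for any fixed $0<\delta<1/6$.

| Outliers | Minimax error | Computation |
|---|---|---|
| Element-wise | $n^{-5/6}$ | Returning zero is optimal |
| Tube-wise | $n^{-1}$ | Low-degree error is at least $cn^{-5/6-\delta}/\log n$ |
| Slice-wise | $n^{-1}$ | Attained by program (6) |

## 7. Conclusion

When only the signal is scored, the three outlier types of RTD have different minimax rates, all given by (3). Convex programs attain two of them, and the tube-wise problem has a polynomial gap in the low-degree model. The best efficient rate for tubes with $d_3\ll d_1\vee d_2$ remains open in general.

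## Appendix A. Proofs of the upper bound

**Proof of Lemma 1.** The identity follows from $\mathbb Ee^{i\omega Z}=1/\kappa$. On $[-a,a]$ we have $\Psi'\ge\cos1>1/2$. The last claim follows from

$$1/\omega\le a+\sqrt{2/\ell},\qquad\kappa^2\le\sqrt{e+\eta}\le C(1+\eta/\sqrt\ell).\qquad\square$$

**Proof of Lemma 2.** Let $\mathcal B$ be one of the points counted. The tensor $(\mathcal B-\mathcal A)/(j\gamma)$ has tubal rank at most $2r$ and Frobenius norm at most 1. By the t-SVD, it equals $\mathcal U*\mathcal V$ with

$$\mathcal U\in\mathbb R^{d_1\times2r\times d_3},\quad\|\mathcal U\|_{\rm sp}\le1,\qquad\mathcal V\in\mathbb R^{2r\times d_2\times d_3},\quad\|\mathcal V\|_F\le1 .$$

Cover each of these unit balls, in its own norm, at radius $1/(4j)$. By the volume bound, the products of the centers form a $1/(2j)$-net with at most $(1+8j)^{2r(d_1+d_2)d_3}\le(9j)^{4p}$ points. Two points of $\mathbb K$ cannot share a net point, since their distance exceeds $\gamma$. $\square$

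**Proof of Theorem 1.** Fix $\mathcal A\in\mathbb K$ within distance $\gamma$ of $\mathcal L^*$. Let $\mathcal B\in\mathbb K$ and $\mathcal D=\mathcal A-\mathcal B$.

Suppose first that $\mathcal S^*=0$. By Lemma 1, the term of $T(\mathcal A,\mathcal B)$ indexed by $G$ has mean $\|\mathcal D_G\|_F\Psi(\frac12\|\mathcal D_G\|_F+x_G)$, where $|x_G|\le\|\mathcal L^*_G-\mathcal A_G\|_F$. Since $\|\mathcal D_G\|_F\le2a$, this mean is at least $\frac14\|\mathcal D_G\|_F^2-\|\mathcal D_G\|_F|x_G|$.

Corrupting a group changes its mean by at most $4a/\omega$. Hence, for general $\mathcal S^*$, the Cauchy–Schwarz inequality gives

$$\mathbb ET(\mathcal A,\mathcal B)\ge\tfrac14\|\mathcal D\|_F^2-\gamma\|\mathcal D\|_F-4\gamma^2\ge\tfrac18\|\mathcal D\|_F^2\qquad\text{if }\|\mathcal D\|_F\ge16\gamma .$$

The statistic is $\kappa\|\mathcal D\|_F$-Lipschitz in $\mathcal E$. For such $\mathcal B$, therefore,

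$$\mathbb P(T(\mathcal A,\mathcal B)\le0)\le\exp\big(-\|\mathcal D\|_F^2/(128\kappa^2)\big).$$

By Lemma 2, for every integer $j\ge16$,

$$\mathbb P\big(j\gamma<\operatorname{rad}(\mathcal A)\le(j+1)\gamma\big)\le(9j+9)^{4p}e^{-2j^2p}\le e^{-j^2}.$$

Thus $\mathbb E\operatorname{rad}(\mathcal A)^2\le C\gamma^2$. Since $T$ is antisymmetric,

$$\|\hat{\mathcal L}-\mathcal A\|_F\le\operatorname{rad}(\hat{\mathcal L})\vee\operatorname{rad}(\mathcal A)=\operatorname{rad}(\mathcal A).$$

It follows that $\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_F^2\le C\gamma^2\le CN\Phi$. The zero estimator gives $\mathsf M\le\alpha^2$. $\square$

## Appendix B. Proofs of the minimax lower bound

**Proof of Lemma 3.** (I). Put $M=2m/\epsilon$, and let $Q$ be an odd polynomial of degree at most $m$. Then $Q(M\sin t)$ is a trigonometric polynomial of degree at most $m$ that vanishes at $0$. Bernstein's inequality bounds its derivative by $m$ times its supremum, so

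$$|Q(1)|\le m\arcsin(1/M)\max_{[-M,M]}|Q|\le\epsilon\max_{[-M,M]}|Q| .$$

By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ on $[-M,M]$ of total variation at most $\epsilon$ satisfies $\int Q\,d\mu=-Q(1)$ for all such $Q$. Reflecting its negative part about $0$ and reversing the sign of that part preserves these integrals. We may therefore take $\mu\ge0$. Let $\xi$ have law proportional to $\delta_1+\mu$.

(II). Let $f_\pm$ be the densities of $P_\pm$, and let $\phi_\theta$ be that of $\mathcal N(\theta,1)$. Since $f_+\ge\phi_\theta/2$, the Hermite expansion gives

$$\chi^2(P_-\|P_+)\le2\int\frac{(f_+-f_-)^2}{\phi_\theta}=2\sum_{k\ge0}\frac{t_k^2}{k!},\qquad t_k=\theta^k\,\mathbb E\big[(\xi-1)^k-(-\xi-1)^k\big].$$

The bracket is odd in $\xi$, so $t_k=0$ for $k\le m$. Also $\theta(|\xi|+1)\le\sqrt m/8$. For $k\geq1$, the event $\xi=1$ contributes at most $(2\theta)^k\le\epsilon(\sqrt m/8)^k$ to $|t_k|$, and its complement contributes at most $2\epsilon(\sqrt m/8)^k$. Using $k!\ge(k/e)^k$, we obtain

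$$\chi^2(P_-\|P_+)\le18\epsilon^2\sum_{k>m}16^{-k}\le2\epsilon^2\,16^{-m}.\qquad\square$$

**Proof of Theorem 2.** We treat the three terms of $N\Phi$ in turn.

*Step 1: the term $a^2s$.* Some box of indices is a union of between $s/2$ and $s$ groups: fill mode 3, then mode 1, then mode 2, rounding down in the last mode used. Its indicator has tubal rank one. Let $\mathcal L^*$ be $\pm\alpha$ times this indicator, and let $\mathcal S^*=-\mathcal L^*$. Both signs give the same observation, so $N\mathsf M\ge a^2s/2$.

*Step 2: the term $p$.* Take $\mathcal S^*=0$. By transposition, assume $d_1\ge d_2$. Choose disjoint sets $J_1,\dots,J_r$ of $K_0=\lfloor d_2/r\rfloor$ columns each. Call the $p$ sets $\{i\}\times J_l\times\{k\}$ *cells*. On each cell, let $\mathcal L^*$ equal $\theta=\alpha\wedge(4K_0)^{-1/2}$ times an independent uniform sign. There are at most $r$ distinct nonzero lateral slices, so $\mathcal L^*\in\mathbb L$.

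The two laws of a cell have Kullback–Leibler divergence $2K_0\theta^2\le1/2$. By Pinsker's inequality, every guess of its sign fails with probability at least $1/4$. Hence

$$N\mathsf M\ge pK_0\theta^2/4\ge c(\alpha^2N\wedge p).$$

*Step 3: the term $as/\sqrt\ell$.* Put $m=\lceil\ell\rceil$, $\theta=a/2$ and $\epsilon=32\theta\sqrt m$. If $\epsilon>1/2$, then $as/\sqrt\ell\le Ca^2s$. If $s\le16p$, then $as\le a^2s+16p$. In either case, Steps 1 and 2 suffice. This includes Setting 3, where $s\le d_2\le p$.

Assume now that $\epsilon\le1/2$ and $s>16p$. By transposition, assume also $d_1\ge d_2$. We construct $q$ disjoint cells of $K$ groups each, for any $K\le K_0$, and attach a unit vector $\mathbf e_G$ to each of their groups.

- In Setting 1, use the cells and $K_0$ of Step 2, with each $J_l$ reduced to $K$ columns. Put $\mathbf e_G=1$. Here $q=p$.
- In Setting 2, the inequalities $p<s\le d_1d_2$ imply $d_2>rd_3\geq rb$. Put $K_0=\lfloor d_2/(rb)\rfloor$. Choose disjoint sets $J_{lk}$ of $K$ columns, for $1\le l\le r$ and $0\le k<b$. The cell $(i,l,k)$ consists of the tubes $(i,j)$ with $j\in J_{lk}$, and uses $\mathbf e_G=\mathbf c_k$. Here $q=d_1rb$.

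In both cases $p/2\le q\le p$ and $qK_0\ge N/(2g)$. Choose

$$K=K_0\wedge\lfloor s/(32q\epsilon)\rfloor\ge1 .$$

Give each cell an independent uniform sign $z$. On its groups, set

$$\mathcal L^*_G=z\theta\mathbf e_G,\qquad\mathcal S^*_G=(\xi_G-1)\mathcal L^*_G,$$

where the $\xi_G$ are independent copies of the variable in Lemma 3. Both tensors vanish elsewhere. The entries of $\mathcal L^*$ are bounded by $\alpha$, and each Fourier slice has at most $r$ distinct nonzero columns. Thus $\mathcal L^*\in\mathbb L$.

The data depend on a given sign only through $K$ independent draws from $P_\pm$. Since $\eta\le e^m$, the corresponding Kullback–Leibler divergence is at most

$$2K\epsilon^2\,16^{-m}\le2\eta\sqrt m\,16^{-m}\le1/2 .$$

As in Step 2, the Bayes risk is at least $qK\theta^2/4$.

Projecting an estimator onto the convex hull of these signals does not increase its loss, and bounds that loss by $4qK\theta^2$. By Markov's inequality, more than $s$ groups are corrupted with probability at most $1/32$. Discarding this event leaves

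$$N\mathsf M\ge qK\theta^2/8\ge c\big(\alpha^2N\wedge as/\sqrt\ell\big).\qquad\square$$

## Appendix C. Proofs for the convex estimators

**Proof of Lemma 4.** For complex unit vectors $\mathbf u,\mathbf v$, the variable $\operatorname{Re}(\mathbf u^H\tilde\Xi_k\mathbf v)$ is $\varsigma\sqrt{d_3}$-sub-Gaussian. A union bound over $1/4$-nets of the two spheres, which have at most $9^{2d}$ points each, gives

$$\mathbb P\big(\|\tilde\Xi_k\|>C_0\varsigma\sqrt{d_3}(\sqrt d+t)\big)\le e^{-t^2},\qquad t\ge0.\tag{9}$$

Put $\Delta=\hat{\mathcal L}-\mathcal L^*$ and $\zeta^2=\frac d{d_3}\sum_k(\|\tilde\Xi_k\|-\lambda)_+^2$. By (9), $\mathbb E\zeta^2\le C\varsigma^2p$. By Parseval's identity and $\|\tilde\Delta_k\|_*\le\sqrt d\,\|\tilde\Delta_k\|_F$,

$$\langle\Xi,\Delta\rangle\le\lambda\|\Delta\|_\star+\zeta\|\Delta\|_F .$$

We next use the decomposability argument of [1,2]. Let $\Delta_k''$ be the projection of $\tilde\Delta_k$ off the row and column spaces of $\tilde L_k^*$, and put $\Delta_k'=\tilde\Delta_k-\Delta_k''$. Then $\Delta_k'$ has rank at most $2r$, $\|\Delta_k'\|_F\le\|\tilde\Delta_k\|_F$, and $\|\tilde L_k^*+\Delta_k''\|_*=\|\tilde L_k^*\|_*+\|\Delta_k''\|_*$. Consequently,

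$$\|\Delta\|_\star+\|\mathcal L^*\|_\star-\|\hat{\mathcal L}\|_\star\le\frac2{d_3}\sum_k\|\Delta_k'\|_*\le2\sqrt{2r}\,\|\Delta\|_F .$$

First-order optimality in (5) gives $\langle h'(\hat{\mathcal L})-\mathcal W,\Delta\rangle\le\lambda(\|\mathcal L^*\|_\star-\|\hat{\mathcal L}\|_\star)$. Since $h''\ge1/2$ and $\|\Delta_G\|_F\le2a$,

$$\tfrac12\|\Delta\|_F^2\le(2\sqrt{2r}\lambda+\zeta)\|\Delta\|_F+2a\sum_G\|\mathcal B_G\|_F .$$

Hence $\|\Delta\|_F^2\le4(2\sqrt{2r}\lambda+\zeta)^2+8a\sum_G\|\mathcal B_G\|_F$. Take expectations. $\square$

**Proof of Theorem 3.** (I). The tensor $\Xi=\mathcal W-\mathbb E\mathcal W$ is $\kappa$-sub-Gaussian by Gaussian concentration. By Lemma 1, the remainder is $\mathcal B=\Psi(\mathcal L^*+\mathcal S^*)-\Psi(\mathcal L^*)$. It has at most $s$ nonzero entries, each bounded by $2/\omega$. Lemma 4 bounds the total risk by $C\gamma^2\le CN\Phi$.

(II). Let $w_G$ indicate that tube $G$ is kept, and put $\mathcal X=\mathcal L^*+\mathcal S^*$. Define

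$$\Xi_G=w_G\mathcal E_G-\mathbb E[w_G\mathcal E_G],\qquad\mathcal B_G=w_G\mathcal X_G-\mathcal L_G^*+\mathbb E[w_G\mathcal E_G].$$

The $\Xi_G$ are independent and centered, and $|\langle w_G\mathcal E_G,\mathbf v\rangle|\le|\langle\mathcal E_G,\mathbf v\rangle|$ for every $\mathbf v$. So $\Xi$ is $C$-sub-Gaussian.

For a clean tube, use the inequality $\mathbb P(\chi_g^2>g+2\sqrt{gx}+2x)\le e^{-x}$ of [17], together with $\mathbb P(2\langle\mathcal L^*_G,\mathcal E_G\rangle>a^2+2x)\le e^{-x}$. Taking $x=2\log(eN)$ gives $\mathbb P(w_G=0)\le N^{-2}$. Testing against unit vectors and using Cauchy–Schwarz then gives $\|\mathbb E[w_G\mathcal E_G]\|_F\le N^{-1}$. The clean tubes therefore contribute at most $a+1$ to $\sum_G\mathbb E\|\mathcal B_G\|_F$.

For a corrupted tube, put $y=\|\mathcal X_G\|_F$. If $y^2\ge2\tau$, Chebyshev's inequality gives

$$y\,\mathbb P(w_G=1)\le\frac{4(2d_3+4y^2)}{y^3}\le C\sqrt\tau .$$

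The final bound is immediate if $y^2<2\tau$. Thus $\mathbb E\|\mathcal B_G\|_F\le C\sqrt\tau+a+1\le C\sqrt\tau$. Lemma 4 bounds the total risk by $C(p+as\sqrt\tau)$, which implies (7).

(III). Let $\mathcal L_0,\mathcal E_0,\mathcal Y_0$ be the restrictions of $\mathcal L^*,\mathcal E,\mathcal Y$ to the clean slices. Put $\nu^2=\frac r{d_3}\sum_k\|\tilde E_k\|^2$. By (9), $\mathbb E\nu^2\le Cp$. Every $\mathcal F\in\mathbb F$ satisfies

$$\|\mathcal F*\mathcal E_0\|_F^2\le\langle\mathcal E_0,\mathcal F*\mathcal E_0\rangle\le\nu^2 .$$

Let $\mathcal P\in\mathbb F$ project, in each Fourier slice, onto the column space of $\tilde L_k^*$. For clean $G$,

$$\langle\mathcal Y_G,\mathcal P*\mathcal Y_G\rangle=\|\mathcal L_G^*+\mathcal P*\mathcal E_G\|_F^2\le2a^2+2\|\mathcal P*\mathcal E_G\|_F^2 .$$

So at $\mathcal P$, the truncation in (6) removes at most $2\nu^2$ from the clean terms in total. Each corrupted term lies in $[0,2a^2]$. Comparing $\hat{\mathcal F}$ with $\mathcal P$ gives

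$$\langle\mathcal Y_0,\hat{\mathcal F}*\mathcal Y_0\rangle\ge\|\mathcal L_0\|_F^2+2\langle\mathcal L_0,\mathcal E_0\rangle-2\nu^2-2a^2s .$$

The tensor $\mathcal R=\mathcal L_0-\hat{\mathcal F}*\mathcal L_0$ has tubal rank at most $r$, so $|\langle\mathcal R,\mathcal E_0\rangle|\le\nu\|\mathcal R\|_F$. Expanding the last display yields

$$\|\mathcal R\|_F^2\le\langle\mathcal L_0,\mathcal R\rangle\le2\nu\|\mathcal R\|_F+3\nu^2+2a^2s .$$

Hence $\|\mathcal R\|_F^2\le10\nu^2+4a^2s$. After clipping, the squared error is at most $(\|\mathcal R\|_F+\nu)^2$ on the clean slices and at most $4a^2s$ on the others. The total risk is at most $C(p+a^2s)$. $\square$

## Appendix D. Proof of Theorem 4

We use Theorem 2.2 and Fact 1.1 of [16]. Let $Y=X+Z$, with $Z$ standard Gaussian and independent of the bounded pair $(x,X)$. Every polynomial $f$ of degree at most $D$ then satisfies

$$\mathbb E(f(Y)-x)^2\ge\mathbb Ex^2-\sum_{|\Gamma|\le D}\operatorname{cum}(x,X_\Gamma)^2 .\tag{10}$$

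Here $\Gamma$ runs over multisets of coordinates, and $\operatorname{cum}$ is the joint cumulant of $x$ and those coordinates. We have dropped factorial denominators, which only weakens the bound. In [16], $x$ is a function of $X$. The general case follows on replacing $x$ by $\mathbb E[x\mid X]$, which changes neither its correlation with $f(Y)$ nor the cumulants.

*Step 1: the instance.* Put

$$\epsilon=\alpha n^{1/4+\delta}\le\tfrac12,\qquad m=\lceil1/\delta\rceil,\qquad\beta=\frac\alpha{\sqrt{12\log n}},\qquad A=d_1d_2\wedge\frac s{2\epsilon}\ge1 .$$

Choose a rectangle $I\times J$ with $A/4\le|I||J|\le A$. Take independent uniform signs $u_{ik},v_{jk}$ and independent copies $\xi_{ij}$ of the variable in Lemma 3. On this rectangle, set

$$\mathcal L^*(i,j,:)=\beta\sum_{k=0}^{b-1}u_{ik}v_{jk}\mathbf c_k,\qquad\mathcal S^*(i,j,:)=(\xi_{ij}-1)\mathcal L^*(i,j,:),$$

and let both tensors vanish elsewhere. Every Fourier slice of $\mathcal L^*$ has rank one, and $\|\mathcal L^*\|_F^2=\beta^2b|I||J|\le\alpha^2N$.

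Since $\sum_k\mathbf c_k(t)^2\le1$, Hoeffding's inequality and a union bound give $\mathbb P(\|\mathcal L^*\|_{l_\infty}>\alpha)\le2n^{-3}$. The number of corrupted tubes is binomial with mean at most $s/2$, so it exceeds $s$ with probability at most $e^{-s/6}$. This proves (I).

Express the tubes in an orthonormal basis that extends the $\mathbf c_k$. This preserves degrees, the loss and the law of the noise. The only coordinates of $\mathcal L^*+\mathcal S^*$ that can be nonzero become

$$X_{ijk}=\beta\,\xi_{ij}u_{ik}v_{jk},\qquad|X_{ijk}|\le\theta:=2mn^{-1/4-\delta}.$$

Fix a target $x=u_{i_0k_0}v_{j_0k_0}$. It has mean zero, so the empty multiset contributes nothing to (10).

*Step 2: necessary conditions for a nonzero cumulant.* Let $|\Gamma|=t\ge1$. Represent $x$ and the $t$ coordinates by $t+1$ separate triangles. The corners of each carry its indices $i,j,k$, where indices of different modes count as distinct. Its sides are labelled $u_{ik}$, $v_{jk}$ and $\xi_{ij}$, except that the $i_0j_0$ side of the target is unlabelled.

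The cumulant is a sum over partitions $\pi$ of the triangles. The summand is $(-1)^{|\pi|-1}(|\pi|-1)!$ times the product of the moments of the blocks. Hence

$$|\operatorname{cum}(x,X_\Gamma)|\le(t+1)^{t+1}\theta^t.\tag{11}$$

If the cumulant is nonzero, the following conditions hold.

- Every $u$ or $v$ label occurs an even number of times, and every $\xi$ label occurs an even number of times or more than $m$ times. Otherwise each partition has a block with zero moment.
- The triangles cannot be divided into two nonempty families with no common label, since the joint cumulant of two independent families vanishes.

*Step 3: counting indices.* We use a genus count of the kind familiar from random matrix theory. Pair off equally labelled sides as far as possible. By the first condition, the number $y$ of unpaired sides is at most $1+t/m$. Glue each pair of sides so that equal indices meet.

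Each resulting component is a connected compact surface, possibly with boundary, so its Euler characteristic is at most 2. A component with $F'$ triangles and $y'$ unpaired sides has $(3F'+y')/2$ edges. It therefore has at most $2+(F'+y')/2$ vertices, and at most that many distinct indices.

By the second condition, the components can be ordered so that each one after the first shares a label, and hence two indices, with an earlier one. The total number of distinct indices is thus at most

$$2+\frac{t+1+y}2\le3+\frac{(1+\delta)t}2 .$$

*Step 4: summation.* Three indices are fixed by the target. The set of remaining indices can be chosen in at most $(4n)^{(1+\delta)t/2}$ ways. There are then at most $(t+3)^{3t}$ choices of $\Gamma$. By (11),

$$\sum_{|\Gamma|=t}\operatorname{cum}(x,X_\Gamma)^2\le\big(16m^2(t+3)^7n^{-3\delta/2}\big)^t .$$

For $t\le n^{\delta/7}$, the base is at most $4^9m^2n^{-\delta/2}$, which is at most $1/3$ once $n\ge n_0(\delta)$. The sum in (10) is then at most $1/2$, so $\mathbb E(f(Y)-x)^2\ge1/2$.

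Summing over the $b|I||J|$ nonzero coordinates of the signal gives

$$\frac1N\mathbb E\|\hat{\mathcal L}-\mathcal L^*\|_F^2\ge\frac{\beta^2b|I||J|}{2N}\ge\frac{c\alpha^2}{\log n}\Big(1\wedge\frac{\varrho_s}\epsilon\Big),$$

which is (8). $\square$
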